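# FROM MONOTONICITY TO SHARP RATES: THE LOCKED SHARE OF GAUSSIAN PREVIEWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Progressive selection scores previews of $N$ candidates and finishes only a few. A request is *locked* when the best preview belongs to the candidate with the best final reward. For i.i.d. Gaussian preview–final pairs with correlation $\rho\in(0,1)$, the locked share $L(N,\rho)$ is known to rise with $\rho$ and fall with $N$, and its large-$N$ asymptotics are known. We prove sharp rates for both monotonicities at every pool size. Put $\alpha=(1-\rho)/(1+\rho)$ and write $L=N^{-\alpha}\Lambda^{1-\alpha}$. We show that the residual $\Lambda$ itself falls strictly with $N$ and, for $N\ge2$, rises strictly with $\rho$. The decay rate $-\partial\log L/\partial\log N$ lies strictly between $\alpha$ and $\min\{1,\alpha+7/\log N\}$ for all $N>1$. In particular, every doubling of the pool multiplies $L$ by less than $2^{-\alpha}$, and this constant is optimal. The rate in $\rho$ comes from a monotone form of the Gaussian small-set expansion inequality. Finally, for atomless previews with independent additive noise, the locked share is completely monotone in $N$ under every noise law if and only if the preview law is log-concave.

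## 1 INTRODUCTION

A pruning pipeline starts $N$ candidates, ranks their previews, finishes a few and delivers the best of these. The candidate with the best preview is the *champion*. If it also has the best final reward in the whole pool, the request is *locked*: every selector that keeps the champion delivers it. Anonymous (2026) identified this obstacle to diversification, so the fraction of locked requests limits what such selectors can change.

Their *locked-share law* (Proposition 1 there) describes this fraction $L(N,\rho)$ for i.i.d. Gaussian preview–final pairs with correlation $\rho$. It states that $L$ is strictly increasing in $\rho$ and strictly decreasing in $N$. It gives no size for either effect, and the sizes in that paper come from simulation. Extreme-value theory supplies them as $N\to\infty$, but the pools used in that paper's experiments hold 6 to 16 candidates.

We show that the limiting rates are bounds at every pool size. At fixed $\rho$, the share decays like $N^{-\alpha}$ up to a logarithmic factor, where $\alpha=(1-\rho)/(1+\rho)$. After this power is removed and the remainder is normalised, both monotonicities still hold.

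- In the Gaussian model with $0<\rho<1$, we prove that $N^{\alpha}L(N,\rho)$ decreases strictly from $N=1$ onward, and that no larger exponent works. The decay rate is within $7/\log N$ of $\alpha$, uniformly in $\rho$ (Theorem 1a).
- In the same model, we prove that $(NL)^{(1+\rho)/(2\rho)}$ increases strictly in $\rho$ for every $N\ge2$, and that the resulting comparison between two correlations is optimal (Theorem 1b, c). The underlying inequality holds for every bounded nonconstant density on Gaussian space (Theorem 2).
- In the additive-noise model, we characterise the atomless preview laws for which all differences of $L$ in $N$ alternate in sign under every noise law. They are exactly the log-concave laws (Theorem 3).

## 2 RELATED WORK

**Monotonicity of the locked share.** The closest finite-$N$ result is that of Anonymous (2026). Its proof couples the order statistics of two pools, and it also covers additive noise when the previews have a nondecreasing hazard rate. The same probability appears as a rank probability of a concomitant (David et al., 1977) and as the sample concurrence probability (Dombry et al., 2018). Ryvkin & Ortmann (2008) call it the predictive power of a contest and show that it need not be monotone in the number of players.

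**Large pools.** The large-$N$ behaviour has been studied for records and concomitants (Gnedin, 1998; Ledford & Tawn, 1998) and for rounding and voting (de Klerk et al., 2004; Khot et al., 2007). At fixed $\rho\in(0,1)$,

$$L(N,\rho)\sim\frac{\Gamma\big(1/(1+\rho)\big)^2}{\sqrt{1-\rho^2}}\;N^{-\alpha}\,(4\pi\log N)^{-\rho/(1+\rho)}. \tag{1}$$

In disproving the Standard Simplex Conjecture, Lu (2026) uses the one-step relation $L(N,\rho)-L(N+1,\rho)\sim\alpha L(N,\rho)/N$. These results identify $\alpha$ as the limiting rate. We show that the rate exceeds $\alpha$ at every $N$, and we bound the excess uniformly over $\rho\in(0,1)$. To our knowledge, neither statement was known.

**Noise stability.** The small-set expansion inequality, a consequence of hypercontractivity, gives $L\le N^{-\alpha}$ (O'Donnell, 2014). It compares $(N,\rho)$ with the endpoints $N=1$ and $\rho=1$, whereas Theorem 1 compares any two pool sizes and any two correlations. The decay of Rényi divergence under a logarithmic Sobolev inequality (Vempala & Wibisono, 2019) shows that $\rho^{-1/2}\log(NL)$ is nondecreasing. Theorem 2 replaces the weight $\rho^{-1/2}$ by the optimal weight $(1+\rho)/\rho$.

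**Techniques.** Our copula inequality uses the modified Hessian of Mossel & Neeman (2015). Its case of integer powers already follows from the noise stability theorem of Borell (1985). Theorem 2 combines two known ingredients: the semi-log-convexity of smoothed densities (see Eldan & Lee, 2018) and the infimum-convolution inequality of Bobkov et al. (2001).

## 3 THE LOCKED SHARE AND ITS RESIDUAL

**The model.** Candidate $i$ has preview reward $v_i$ and final reward $R_i$. The pairs $(v_i,R_i)$ are i.i.d. Gaussian with correlation $\rho\in(0,1)$, and

$$L(N,\rho)=\Pr\{\arg\max_{i\le N}v_i=\arg\max_{i\le N}R_i\}.$$

Only ranks matter, so we take standard normal marginals. Let $\varphi_\rho$ and $F$ be the joint density and distribution function of one pair. Conditioning on the winning pair gives

$$L(N,\rho)=N\int_{\mathbb R^2}F(x,y)^{N-1}\varphi_\rho(x,y)\,dx\,dy. \tag{2}$$

This formula defines $L$ for all real $N\ge1$, with $L(1,\rho)=1$. Logarithms are natural throughout.

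**Decay rate and residual.** We define

$$\alpha=\frac{1-\rho}{1+\rho},\qquad \eta(N,\rho)=-\frac{\partial\log L}{\partial\log N},\qquad \Lambda(N,\rho)=\frac1N\big(NL(N,\rho)\big)^{(1+\rho)/(2\rho)}.$$

We call $\eta$ the *decay rate* and $\Lambda$ the *residual*. Since $1-\alpha=2\rho/(1+\rho)$,

$$L=N^{-\alpha}\Lambda^{1-\alpha}=N^{-1}(N\Lambda)^{1-\alpha}. \tag{3}$$

We write $m_N$ for the expected maximum of $N$ independent standard normals.

## 4 HOW FAST REQUESTS UNLOCK: THE SHARP LAW

**Theorem 1 (Sharp locked-share law).** *Consider the Gaussian model with $0<\rho<1$.*

*(a) For every real $N\ge1$,*

$$\alpha<\eta(N,\rho)<\min\Big\{1,\ \alpha+\frac{7}{\log N}\Big\},$$

*where the minimum is read as $1$ at $N=1$. In particular, $\Lambda$ decreases strictly in $N$.*

*(b) For every integer $N\ge2$, $\Lambda$ increases strictly in $\rho$. It tends to $1$ as $\rho\to1$, and as $\rho\to0$ it tends to*

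$$\Lambda_0(N)=\frac1N\exp\Big(\frac{N\,m_N^2}{2(N-1)}\Big).$$

*(c) Both rates are optimal. For every $c>\alpha$, the function $N^cL(N,\rho)$ is eventually increasing. For $0<\rho'<\rho<1$,*

$$\sup_{N\in\{2,3,\dots\}}\ \frac{\log\big(NL(N,\rho')\big)}{\log\big(NL(N,\rho)\big)}=\frac{\rho'(1+\rho)}{\rho(1+\rho')}.$$

The theorem contains the earlier law. The decrease of $L$ in $N$ needs only $\eta>0$. For the increase in $\rho$, note that in Eq. (3) both the base $N\Lambda>1$ and the exponent $1-\alpha$ increase. Appendices A.1 to A.4 give the proof.

**Corollary 1 (Finite-pool bounds).** *For $0<\rho<1$ and every integer $N\ge2$,*

$$2^{-\min\{1,\,\alpha+7/\log N\}}<\frac{L(2N,\rho)}{L(N,\rho)}<2^{-\alpha},\qquad L(N,\rho)>\frac1N\exp\Big(\frac{\rho}{1+\rho}\cdot\frac{N\,m_N^2}{N-1}\Big).$$

*If $M\ge N$ and $0<\rho'\le\rho$, then with $\alpha'=(1-\rho')/(1+\rho')$,*

$$L(M,\rho')\le M^{-\alpha'}\Lambda(N,\rho)^{1-\alpha'}.$$

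**Size of the bounds.** At $\rho=0.6$ we have $\alpha=1/4$. Each doubling then multiplies the share by less than $0.841$, and a sixteenfold pool more than halves it, whatever the starting size. The term $7/\log N$ is informative only for large pools, and we have not optimised its constant. By Eq. (1), it cannot be replaced by $o(1/\log N)$.

The lower bound on $L$ also has the right order. The standard expansion $m_N^2=2\log N-\log\log N+O(1)$ (David & Nagaraja, 2003) shows that at fixed $\rho$ it matches Eq. (1) up to a constant factor, including the power of $\log N$.

Table 1 illustrates both monotonicities. It plays no part in the proofs.

*Table 1: The residual $\Lambda(N,\rho)$, computed from the simulated shares in Table 3 of Anonymous (2026).*

| $\rho$ | $N=2$ | $N=8$ | $N=128$ |
|---|---|---|---|
| 0.3 | 0.73 | 0.47 | 0.30 |
| 0.5 | 0.77 | 0.53 | 0.35 |
| 0.7 | 0.81 | 0.60 | 0.43 |
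| 0.9 | 0.88 | 0.73 | 0.58 |

**Where does the rate in $N$ come from?** By Eq. (2), $1+\eta$ is the mean of $-N\log F$ at the winning pair of a locked request. An integration by parts expresses $1+\alpha$ as the mean of a second function under the same law. We show that the second function is pointwise smaller. The main step is the inequality $C(u_1^t,u_2^t)\ge C(u_1,u_2)^t$ for the Gaussian copula $C$ and real $t\ge1$, which we differentiate at $t=1$.

**Where does the rate in $\rho$ come from?** This part does not depend on the shape of the argmax regions. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $X,Y\sim\gamma$ be jointly Gaussian with $\mathrm{Cov}(X,Y)=\rho I$, and put $S_f(\rho)=\mathbb E f(X)f(Y)$.

**Theorem 2 (Monotone small-set expansion).** *Let $f\ge0$ be bounded, measurable and not a.e. constant, with $\int f\,d\gamma=1$. Then*

$$\rho\longmapsto\frac{1+\rho}{\rho}\,\log S_f(\rho)$$

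*is strictly increasing on $(0,1)$.*

For $f=\mathbf 1_B/\gamma(B)$, comparing with the limit $\rho\to1$ recovers the small-set expansion inequality $\Pr\{X,Y\in B\}\le\gamma(B)^{2/(1+\rho)}$. Theorem 1b is the case where $B$ is the region on which the first coordinate is largest.

## 5 BEYOND GAUSSIAN PREVIEWS

Now let the previews $v_i$ be i.i.d. with an atomless law $\mu$ on $\mathbb R$. Let $R_i=v_i+\varepsilon_i$, with noises that are i.i.d. and independent of the previews. Ties have probability zero, and we write $L(N)$ for the locked share. The sequence is *completely monotone* if $(-1)^j\Delta^jL(N)\ge0$ for all $j\ge0$ and $N\ge1$, where $\Delta L(N)=L(N+1)-L(N)$.

**Theorem 3 (Complete monotonicity).** *For an atomless preview law $\mu$, the following are equivalent:*

*(i) $\mu$ has a log-concave density;*

*(ii) $L$ is completely monotone for every noise law;*

*(iii) $L$ is completely monotone for noise uniform on $\{0,\delta\}$, for every $\delta>0$.*

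*In the Gaussian model with $0<\rho<1$, all the alternating differences are strictly positive, and $L(N+1,\rho)/L(N,\rho)$ increases strictly in $N$.*

Thus each added Gaussian candidate lowers the share by less than the previous one did, in both absolute and relative terms. A nondecreasing hazard rate is enough for the sign of the first difference (Anonymous, 2026), but not for all the signs. For example, a hazard rate that steps from 1 to 2 gives a density that is not log-concave, so (iii) fails. Appendix A.5 gives the proof.

## 6 CONCLUSION

In the Gaussian model, both halves of the locked-share law survive the removal of the power $N^{-\alpha}$. This gives optimal comparisons between pool sizes and between preview qualities, with no requirement that the pool be large. One numerical observation of Anonymous (2026) remains open: that the doubling factor $L(2N,\rho)/L(N,\rho)$ rises with $N$. We have shown that it converges to $2^{-\alpha}$ from below and that the one-step ratio rises, but not that the doubling factor is monotone.

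## REFERENCES

Anonymous. From set diversity to output diversity: Progressive selection for inference-time alignment. Submission to ICLR 2027, 2026.

S. G. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80, 2001.

C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12, 1974.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30, 1975a.

C. Borell. Convex set functions in $d$-space. *Period. Math. Hungar.*, 6, 1975b.

C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

E. A. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 101, 1991.

H. A. David and H. N. Nagaraja. *Order Statistics*. Wiley, third edition, 2003.

H. A. David, M. J. O'Connell, and S. S. Yang. Distribution and expected value of the rank of a concomitant of an order statistic. *Ann. Statist.*, 5, 1977.

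E. de Klerk, D. V. Pasechnik, and J. P. Warners. On approximate graph colouring and MAX-$k$-CUT algorithms based on the $\vartheta$-function. *J. Comb. Optim.*, 8, 2004.

C. Dombry, M. Ribatet, and S. Stoev. Probabilities of concurrent extremes. *J. Amer. Statist. Assoc.*, 113, 2018. arXiv:1503.05748.

R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.*, 167, 2018.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

A. V. Gnedin. Records from a multivariate normal sample. *Statist. Probab. Lett.*, 39, 1998.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37, 2007.

A. W. Ledford and J. A. Tawn. Concomitant tail behaviour for extremes. *Adv. Appl. Probab.*, 30, 1998.

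Z. Lu. Symmetry breaking and phase transitions in Gaussian noise stability. arXiv:2612.31389, 2026.

E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.*, 17, 2015. arXiv:1210.4126.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

D. Ryvkin and A. Ortmann. The predictive power of three prominent tournament formats. *Management Sci.*, 54, 2008.

S. S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1903.08568.

**Guide to the appendix.** Appendices A.1 and A.2 prove the pointwise inequalities from which Appendix A.3 derives Theorem 1a. Appendix A.4 proves Theorem 2, the rest of Theorem 1 and Corollary 1. Appendix A.5 proves Theorem 3.

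## A PROOFS

### A.1 GAUSSIAN TAILS AND QUADRANTS

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. With $x_+=\max\{x,0\}$, define

$$a=-\log\Phi,\qquad \lambda=\frac{\varphi}{\Phi}=-a',\qquad w=\frac a\lambda,\qquad \kappa(x)=\frac1{1+x_+^2}.$$

The function $\kappa$ is nonincreasing and takes values in $(0,1]$.

**Lemma 1.** *The function $\lambda$ is 1-Lipschitz. For all $x\in\mathbb R$ and $N\ge1$,*

$$w'(x)=xw(x)+a(x)-1,\qquad 0<-w'(x)\le\kappa(x), \tag{4}$$

$$\kappa(x)\log N\le1.02+Na(x)/e. \tag{5}$$

*Proof.* Put $\zeta(x)=x+\lambda(x)=\mathbb E[x-Z\mid Z\le x]>0$. Then $\lambda'=-\lambda\zeta$, so $w'=w\zeta-1=xw+a-1$. Also

$$\zeta'=1-\lambda\zeta=\mathrm{Var}(Z\mid Z\le x)>0.$$

Hence $-1<\lambda'<0$. Since $\zeta$ increases strictly,

$$\lambda(x)=\int_x^\infty\lambda\zeta>\zeta(x)\int_x^\infty\lambda=\zeta(x)a(x).$$

Thus $0<w\zeta<1$, that is, $0<-w'<1$. This proves Eq. (4) for $x\le0$.

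For $x>0$, the standard Mills-ratio bound gives $a\ge1-\Phi\ge x\varphi/(1+x^2)$. Therefore $1-a\le\Phi$ and $xw\ge\Phi x^2/(1+x^2)$. It follows that

$$-w'=1-a-xw\le\frac{\Phi}{1+x^2}\le\kappa.$$

For Eq. (5), Jensen's inequality gives, for $s\ge0$,

$$1-\Phi(s)=\tfrac12e^{-s^2/2}\,\mathbb Ee^{-s|Z|}\ge\tfrac12e^{-s^2/2-s\sqrt{2/\pi}}\ge\tfrac12e^{-s^2-1/\pi}.$$

Since $a(x)\ge1-\Phi(x_+)$ and $\log2+1/\pi<1.02$, we obtain $\log(1/a(x))\le1.02/\kappa(x)$. Now write $\log N=\log(1/a)+\log(Na)$, use $\log(Na)\le Na/e$, and multiply by $\kappa\le1$. □

Fix $\rho\in(0,1)$. At a point $z=(x,y)$, subscripts 1 and 2 on $a,\lambda,w,\kappa$ denote evaluation at $x$ and at $y$. Put

$$\Psi=-\log F,\qquad (p,q)=\nabla\log F,\qquad \Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$

**Lemma 2.** *At every point of $\mathbb R^2$:*

*(i) $\max\{a_1,a_2\}\le\Psi<a_1+a_2$;*

*(ii) $0<p\le\lambda_1<p+\rho q$ and $0<q\le\lambda_2<q+\rho p$;*

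*(iii) $(w_1-w_2)(p-q)\ge0$.*

*Proof.* Let $\chi(s)=\Phi\big((y-\rho s)/\sqrt{1-\rho^2}\big)$. This function is strictly decreasing, and $\mathbb E\chi(Z)=\Phi(y)$. We have

$$F=\Phi(x)\,\mathbb E[\chi(Z)\mid Z\le x],\qquad \partial_xF=\varphi(x)\chi(x).$$

The conditional mean exceeds both $\mathbb E\chi(Z)$ and $\chi(x)$. This gives $F>\Phi(x)\Phi(y)$ and $0<p\le\lambda_1$. Together with $F\le\min\{\Phi(x),\Phi(y)\}$, it proves (i).

Next, integrate the identity $-x\varphi_\rho=\partial_x\varphi_\rho+\rho\,\partial_y\varphi_\rho$ over the quadrant below $z$. The result is

$$p+\rho q=-\frac{\mathbb E[Z\chi(Z)\mid Z\le x]}{\mathbb E[\chi(Z)\mid Z\le x]}>-\mathbb E[Z\mid Z\le x]=\lambda_1.$$

The inequality holds because $Z$ and $\chi(Z)$ have strictly negative conditional covariance. Exchanging $x$ and $y$ completes (ii).

For (iii), by symmetry assume $x\le y$, so that $w_1\ge w_2$. For $s\ge0$, the points $(x,y-s)$ and $(x-s,y)$ have the same coordinate sum, and the first is at least as close to the diagonal. Hence $\varphi_\rho(x,y-s)\ge\varphi_\rho(x-s,y)$. Integrating over $s\ge0$ gives $\partial_xF\ge\partial_yF$, so $p\ge q$. □

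### A.2 A POWER INEQUALITY FOR THE GAUSSIAN COPULA

Let $C$ be the continuous function on $[0,1]^2$ with $C(\Phi(x),\Phi(y))=F(x,y)$.

**Lemma 3.** *For every real $t\ge1$ and all $u_1,u_2\in[0,1]$, we have $C(u_1^t,u_2^t)\ge C(u_1,u_2)^t$.*

*Proof.* Put $J_t(u)=C(u_1^{1/t},u_2^{1/t})^t$. We show that $J_t\le C$ by a maximum principle. For a smooth function $J$ on the open square and $\xi\in\mathbb R^2$, let

$$\mathcal HJ[\xi]=\xi_1^2\,\partial_1^2J+2\rho\,\xi_1\xi_2\,\partial_1\partial_2J+\xi_2^2\,\partial_2^2J.$$

This is the modified Hessian of Mossel & Neeman (2015). At $(\Phi(x),\Phi(y))$ we have $\partial_1C=\Phi\big((y-\rho x)/\sqrt{1-\rho^2}\big)$. Differentiating again, and using symmetry, gives

$$\mathcal HC[\xi]=-\rho\,\varphi_\rho(x,y)\Big(\frac{\xi_1}{\varphi(x)}-\frac{\xi_2}{\varphi(y)}\Big)^2\le0. \tag{6}$$

*A positive direction for $J_t$.* Fix $(x,y)$, and put $u=(\Phi(x)^t,\Phi(y)^t)$ and $\xi=(u_1\lambda_1,u_2\lambda_2)$. For each $t$, every interior point $u$ arises in this way. Define $V$ on $(0,\infty)^2$ by $V(a_1,a_2)=\Psi(x,y)$. Then $\lambda_1\partial_1V=p$ and $\lambda_2\partial_2V=q$, and

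$$J_t(u)=\exp\big\{-tV(-t^{-1}\log u_1,\,-t^{-1}\log u_2)\big\}.$$

The chain rule gives

$$u_iu_j\,\partial_i\partial_jJ_t=J_t\,\big(\partial_iV\,\partial_jV-\mathbf 1\{i=j\}\,\partial_iV-t^{-1}\partial_i\partial_jV\big).$$

The derivatives of $V$ are evaluated at $(a_1,a_2)$, which does not depend on $t$. Hence $\mathcal HJ_t[\xi]=J_t\,(Q-\widetilde Q/t)$, where $\widetilde Q$ depends only on $(x,y)$ and

$$Q=p(p+\rho q-\lambda_1)+q(q+\rho p-\lambda_2).$$

Lemma 2(ii) shows that $Q>0$. At $t=1$ we have $J_1=C$ and $\xi=(\varphi(x),\varphi(y))$, so Eq. (6) forces $\widetilde Q=Q$. Therefore

$$\mathcal HJ_t[\xi]=J_t\,(1-1/t)\,Q>0\qquad\text{for }t>1. \tag{7}$$

*Comparison.* Let $t>1$. The continuous function $C-J_t$ vanishes on the boundary of the square. If it were negative somewhere, it would have an interior minimum, where its Hessian is positive semidefinite. The matrix of $\mathcal H$ is $\rho$ times the Hessian plus $1-\rho$ times its diagonal, so it too is positive semidefinite there. Then $\mathcal HJ_t[\xi]\le\mathcal HC[\xi]\le0$ for every $\xi$, which contradicts Eq. (7). □

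**Lemma 4.** *Let $h=\Phi^{-1}(F(x,y))$, so that $a(h)=\Psi$. Then*

$$0\le\Psi-w_1p-w_2q\le\kappa(h)\,\Psi.$$

*Proof.* Lemma 3 says that $V(ta_1,ta_2)\le tV(a_1,a_2)$ for $t\ge1$, with equality at $t=1$. Differentiating at $t=1$ gives $a_1\partial_1V+a_2\partial_2V\le V$. This is $w_1p+w_2q\le\Psi$.

For the upper bound we use the Gaussian isoperimetric inequality (Borell, 1975a): if a set has standard Gaussian measure $\Phi(h)$, its $s$-neighbourhood has measure at least $\Phi(h+s)$. Now $F(x,y)$ is the standard Gaussian measure of an intersection of two half-planes with unit normals and offsets $x,y$. Its $s$-neighbourhood lies in the intersection with offsets $x+s,y+s$. Hence $F(x+s,y+s)\ge\Phi(h+s)$ for $s\ge0$. Differentiating at $s=0$ gives $p+q\ge\lambda(h)$, and so

$$\Psi=w(h)\lambda(h)\le w(h)(p+q). \tag{8}$$

Note that $h\le\min\{x,y\}$. On $[h,\infty)$, Eq. (4) gives

$$-(\log w)'\le\kappa(h)/w=-\kappa(h)(\log a)'.$$

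Integrating from $h$ to $x$ and applying Bernoulli's inequality,

$$\frac{w(h)}{w_1}\le\Big(\frac{\Psi}{a_1}\Big)^{\kappa(h)}\le1+\kappa(h)\frac{\Psi-a_1}{a_1}.$$

Lemma 2 gives $w_1p\le a_1\le\Psi$, so $(w(h)-w_1)p\le\kappa(h)(\Psi-a_1)$. Add the same bound for $y$ and use Eq. (8):

$$\Psi-w_1p-w_2q\le\kappa(h)(2\Psi-a_1-a_2)\le\kappa(h)\Psi.\qquad□$$

### A.3 THE RATE IN POOL SIZE

*Proof of Theorem 1a.* Let $\mathbb E_N$ denote expectation under the probability density proportional to $F^{N-1}\varphi_\rho$. By Lemmas 1 and 2, the functions $a_i,w_i,w_i',p,q,\Psi$ grow at most polynomially. We may therefore differentiate Eq. (2) under the integral, which gives

$$1+\eta=N\,\mathbb E_N\Psi. \tag{9}$$

Let $U$ be a smooth vector field such that $U$ and $\operatorname{div}U$ grow at most polynomially. The divergence of $F^{N-1}\varphi_\rho U$ integrates to zero, so

$$\mathbb E_N\big[\operatorname{div}U-U\cdot\Sigma^{-1}z+(N-1)\,U\cdot(p,q)\big]=0. \tag{10}$$

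We apply this to three fields, each of which meets the growth condition.

*An exact identity.* Put $\beta=\rho/(1+\rho)<1/2$ and

$$U_0=\frac{1}{1+\rho}\,\Sigma\begin{pmatrix}w_1\\ w_2\end{pmatrix},\qquad A=\frac{a_1+a_2}{1+\rho},\qquad G=U_0\cdot(p,q).$$

By Eq. (4) and $2/(1+\rho)=1+\alpha$,

$$\operatorname{div}U_0-U_0\cdot\Sigma^{-1}z=\frac{(w_1'-xw_1)+(w_2'-yw_2)}{1+\rho}=A-(1+\alpha).$$

Thus Eq. (10) becomes

$$1+\alpha=\mathbb E_N\big[A+(N-1)G\big]. \tag{11}$$

*The bounds $\alpha<\eta<1$.* Write $G$ in two ways:

$$G=\frac{w_1(p+\rho q)+w_2(q+\rho p)}{1+\rho}=w_1p+w_2q-\beta(w_1-w_2)(p-q). \tag{12}$$

The first form and Lemma 2(ii) give $G>A$. The second form, Lemma 2(iii) and Lemma 4 give $G\le\Psi$. With Lemma 2(i), we have pointwise

$$\frac{\Psi}{1+\rho}<A<G\le\Psi. \tag{13}$$

Inserting this in Eq. (11) gives $N\,\mathbb E_NA\le1+\alpha<N\,\mathbb E_N\Psi$. Hence

$$1+\alpha<N\,\mathbb E_N\Psi<N\,\mathbb E_N[a_1+a_2]\le2. \tag{14}$$

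By Eq. (9), $\alpha<\eta<1$. Since $\partial\log\Lambda/\partial\log N=(\alpha-\eta)/(1-\alpha)$, the residual decreases strictly.

*Two moment bounds.* Take $U=\Psi U_0$ in Eq. (10). As $\nabla\Psi=-(p,q)$,

$$\mathbb E_N\big[\Psi\,(A+(N-1)G)\big]=(1+\alpha)\,\mathbb E_N\Psi+\mathbb E_NG\le(2+\alpha)\,\mathbb E_N\Psi.$$

By Eq. (13), the left side is at least $N\,\mathbb E_N[\Psi^2]/(1+\rho)$. Since $(1+\rho)(2+\alpha)=3+\rho$, Eq. (14) yields

$$\mathbb E_N[(N\Psi)^2]\le8. \tag{15}$$

Next take $U=(w_1-w_2)(1,-1)$. Its divergence is $w_1'+w_2'$. Because $w$ decreases,

$$U\cdot\Sigma^{-1}z=\frac{(w_1-w_2)(x-y)}{1-\rho}\le0.$$

Eqs. (10) and (4) then give

$$(N-1)\,\mathbb E_N[(w_1-w_2)(p-q)]\le\mathbb E_N[\kappa_1+\kappa_2]. \tag{16}$$

*The excess rate.* Subtract Eq. (11) from Eq. (9):

$$\eta-\alpha=\mathbb E_N[\Psi-A]+(N-1)\,\mathbb E_N[\Psi-G].$$

Since $\Psi-A\le\beta(a_1+a_2)$, Eq. (14) bounds the first term by $1/N$. For the second term, use Eq. (12), Lemma 4 and Eq. (16). This gives

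$$\eta-\alpha\le\frac1N+\frac12\,\mathbb E_N[\kappa_1+\kappa_2]+\mathbb E_N[\kappa(h)\,N\Psi].$$

Let $N>1$ and multiply by $\log N$. Apply Eq. (5) at $x$, $y$ and $h$, and then Eqs. (14) and (15):

$$(\eta-\alpha)\log N\le\frac1e+\frac12\Big(2.04+\frac2e\Big)+\Big(2.04+\frac8e\Big)=3.06+\frac{10}e<7.\qquad□$$

### A.4 THE RATE IN PREVIEW QUALITY

We use two classical inequalities.

The *Prékopa–Leindler inequality* (Prékopa, 1973) states that if $0<\theta<1$ and nonnegative measurable functions on $\mathbb R^d$ satisfy $f_0(\theta x+(1-\theta)y)\ge f_1(x)^\theta f_2(y)^{1-\theta}$ for all $x,y$, then $\int f_0\ge(\int f_1)^\theta(\int f_2)^{1-\theta}$.

The *Gaussian logarithmic Sobolev inequality* (Gross, 1975) states that, for smooth $g>0$ with $g,|\nabla g|\in L^2(\gamma)$,

$$\int g^2\log\frac{g^2}{\int g^2d\gamma}\,d\gamma\le2\int|\nabla g|^2d\gamma.$$

Equality holds only for $g(x)=ce^{b\cdot x}$ (Carlen, 1991).

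*Proof of Theorem 2.* Fix $\rho\in(0,1)$, write $S=S_f(\rho)$, and let

$$g(x)=\int f\big(\sqrt\rho\,x+\sqrt{1-\rho}\,y\big)\,d\gamma(y),\qquad u=\log g.$$

The function $g$ is smooth, positive and bounded, and $\int g\,d\gamma=1$. If $f=\sum_kf^{[k]}$ is the decomposition by Hermite degree, then $g=\sum_k\rho^{k/2}f^{[k]}$. So $g$ is nonconstant, and

$$S=\sum_k\rho^k\|f^{[k]}\|_2^2=\int g^2d\gamma,\qquad \rho S_f'(\rho)=\int|\nabla g|^2d\gamma. \tag{17}$$

Let $\nu$ be the probability measure $g^2\gamma/S$, and put

$$\mathcal E=\mathbb E_\nu|\nabla u|^2=\frac{\rho S_f'(\rho)}{S},\qquad D=\mathbb E_\nu\log\frac{d\nu}{d\gamma}=2\,\mathbb E_\nu u-\log S.$$

Both are finite. A bounded nonconstant function is not an exponential, so the logarithmic Sobolev inequality is strict: $D<2\mathcal E$.

*Semi-convexity.* Writing the Gaussian kernel explicitly shows that $g(x)\exp\big(\rho|x|^2/(2(1-\rho))\big)$ is the Laplace transform of a positive measure. It is therefore log-convex, and for all $x,z$,

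$$u(z)\ge u(x)+\nabla u(x)\cdot(z-x)-\frac{\rho\,|z-x|^2}{2(1-\rho)}.$$

Add $|z-x|^2/(2\alpha)$ to both sides. Since $1/\alpha-\rho/(1-\rho)=1/(1-\rho)$, completing the square gives

$$u(z)+\frac{|z-x|^2}{2\alpha}\ge\tilde u(x):=u(x)-\frac{1-\rho}2|\nabla u(x)|^2. \tag{18}$$

*An integral bound.* This step is the infimum-convolution inequality of Bobkov et al. (2001), whose short derivation we include. Let $\theta=(1+\rho)/2$, so that $\alpha=(1-\theta)/\theta$. For $z=\theta x+(1-\theta)y$,

$$\frac{|z-x|^2}{\alpha}=\theta(1-\theta)|x-y|^2=\theta|x|^2+(1-\theta)|y|^2-|z|^2.$$

Eq. (18) therefore reads

$$u(z)-\frac{|z|^2}2\ge\theta\Big(\frac{\tilde u(x)}{\theta}-\frac{|x|^2}2\Big)-(1-\theta)\frac{|y|^2}2.$$

The Prékopa–Leindler inequality and $\int e^ud\gamma=1$ give $\int e^{\tilde u/\theta}d\gamma\le1$.

*The differential inequality.* By Jensen's inequality under $\nu$,

$$0\ge\log\mathbb E_\nu\Big[e^{\tilde u/\theta}\frac{d\gamma}{d\nu}\Big]\ge\frac{\mathbb E_\nu\tilde u}{\theta}-D=\frac{D+\log S-(1-\rho)\mathcal E}{1+\rho}-D.$$

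Rearranging and using $D<2\mathcal E$,

$$\log S\le\rho D+(1-\rho)\mathcal E<(1+\rho)\mathcal E.$$

Hence

$$\frac{d}{d\rho}\Big[\frac{1+\rho}{\rho}\log S_f(\rho)\Big]=\frac{(1+\rho)\mathcal E-\log S}{\rho^2}>0.\qquad□$$

*Proof of Theorem 1b.* Take $d=N$, $B=\{x:x_1=\max_jx_j\}$ and $f=N\mathbf 1_B$. By exchangeability, $S_f(\rho)=NL(N,\rho)$. Thus

$$2\log(N\Lambda)=\frac{1+\rho}\rho\log S_f(\rho),$$

which increases strictly by Theorem 2.

As $\rho\to1$, Eq. (17) gives $S_f(\rho)\to\|f\|_2^2=N$, so $\Lambda\to1$. As $\rho\to0$, the same expansion gives

$$2\log(N\Lambda)\to\|f^{[1]}\|_2^2=\big|\mathbb E[X\mid X\in B]\big|^2.$$

The first coordinate of this conditional mean is $m_N$. The sum $\sum_jX_j$ is independent of the coordinate differences, and hence of the event $\{X\in B\}$. By symmetry, each other coordinate is then $-m_N/(N-1)$. The squared norm is $Nm_N^2/(N-1)$, as required. □

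*Proof of Theorem 1c.* Part (a) gives $\eta\to\alpha$ as $N\to\infty$, so $N^cL$ is eventually increasing for $c>\alpha$. Integrating $\eta$ with respect to $\log N$ also gives

$$\frac{\log(NL)}{\log N}\to1-\alpha=\frac{2\rho}{1+\rho}.$$

The ratio in (c) therefore tends to the stated value. By part (b), it is below that value for every $N\ge2$. □

*Proof of Corollary 1.* The doubling bounds follow from part (a) and

$$\log\frac{L(2N,\rho)}{L(N,\rho)}=-\int_N^{2N}\eta(t,\rho)\,\frac{dt}t.$$

For the lower bound on $L$, insert $\Lambda>\Lambda_0(N)$ in Eq. (3). For the last claim, use $\Lambda(M,\rho')\le\Lambda(N,\rho')\le\Lambda(N,\rho)$. □

### A.5 COMPLETE MONOTONICITY

By Hausdorff's moment theorem (Feller, 1971), a sequence with $L(1)=1$ is completely monotone if and only if $L(N)=\mathbb EW^{N-1}$ for a random variable $W$ in $[0,1]$. We also use that a weak limit of probability laws on $\mathbb R$ with log-concave densities is either a point mass or has a log-concave density (Borell, 1974; 1975b).

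*Proof of Theorem 3.* That (ii) implies (iii) is immediate.

*(i) implies (ii).* Let $f$ be the log-concave preview density, and let $I$ be the interval on which it is positive. Condition on $\varepsilon_1=b$. Candidate 1 wins both comparisons exactly when $v_1>v_j+(\varepsilon_j-b)_+$ for all $j\ge2$.

Let $T_1,\dots,T_N$ be independent copies of $v+\xi$, where $\xi=(\varepsilon-b)_+$. Their density is $g(t)=\mathbb Ef(t-\xi)$; write $H$ for their distribution function. For almost every $b$ under the noise law, $\Pr\{\xi=0\}>0$, and hence $g>0$ on $I$.

The ratio $r=f/g$ is nonincreasing on $\{g>0\}$. Indeed, $g=0$ to the left of $I$, and $f=0$ to the right of $I$. On $I$, log-concavity makes $f(t-\xi)/f(t)$ nondecreasing in $t$ for each $\xi\ge0$, so $g/f$ is nondecreasing. Consequently,

$$N\int fH^{N-1}=\mathbb E\,r\big(\max_{j\le N}T_j\big)=\mathbb E\min_{j\le N}r(T_j)=\int_0^\infty\Pr\{r(T_1)>y\}^N\,dy.$$

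Averaging over $b$ gives $L(N)=\int s^N\sigma(ds)$ for a positive measure $\sigma$ on $(0,1]$ that does not depend on $N$. Since $L(1)=1$, the measure $s\,\sigma(ds)$ is a probability law. If $W$ has this law, then $L(N)=\mathbb EW^{N-1}$, and

$$(-1)^j\Delta^jL(N)=\mathbb E\big[W^{N-1}(1-W)^j\big]\ge0. \tag{19}$$

*(iii) implies (i).* Fix $\delta>0$. Let $\bar\mu$ be the average of $\mu$ and its translate by $\delta$. Let $H$ now be the continuous distribution function of $\bar\mu$, with quantile function $H^{-1}$, and let $r=d\mu/d\bar\mu\in[0,2]$. Conditioning on the two values of $\varepsilon_1$ gives

$$L(N)=\frac12+\frac N2\int H^{N-1}r\,d\bar\mu=N\int_0^1s^{N-1}k(s)\,ds,\qquad k=\frac{1+r\circ H^{-1}}2.$$

By (iii), $L(N)=\mathbb EW^{N-1}$ for some $W$ in $[0,1]$. For $N\ge2$, Fubini's theorem rewrites this as

$$L(N)=N\int_0^1s^{N-1}\tilde k(s)\,ds,\qquad \tilde k(s)=\mathbb E\big[W^{-1}\mathbf 1\{W\ge s\}\big].$$

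The finite measures $sk(s)\,ds$ and $s\tilde k(s)\,ds$ on $[0,1]$ have the same moments, so $k=\tilde k$ almost everywhere. Now $H$ maps $\bar\mu$ to the uniform law, and $H^{-1}(H(t))=t$ for $\bar\mu$-almost every $t$. Hence $r=2\tilde k\circ H-1$ holds $\bar\mu$-almost everywhere. Since $\tilde k$ is nonincreasing, $r$ has a nonincreasing version.

It follows that

$$\mu(K)\,\bar\mu(K')\ge\mu(K')\,\bar\mu(K) \tag{20}$$

whenever the interval $K$ lies entirely to the left of the interval $K'$. The inequality also holds for $K=(x,x+\ell]$ and $K'=K+\delta$ when these overlap. To see this, sum Eq. (20) over the three left-to-right pairs among $K\setminus K'$, $K\cap K'$ and $K'\setminus K$.

Put $M_\ell(x)=\mu((x,x+\ell])$. Then $2\bar\mu(K)=M_\ell(x)+M_\ell(x-\delta)$ and $2\bar\mu(K')=M_\ell(x+\delta)+M_\ell(x)$. So Eq. (20) reduces to

$$M_\ell(x)^2\ge M_\ell(x-\delta)\,M_\ell(x+\delta).$$

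This holds for all $x$ and all $\delta,\ell>0$. The function $M_\ell$ is continuous because $\mu$ is atomless, so it is log-concave. Moreover, $M_\ell/\ell$ is the density of $v-\ell U$, with $U$ uniform on $[0,1]$ and independent of $v$. These laws converge weakly to $\mu$ as $\ell\to0$. Since $\mu$ is not a point mass, it has a log-concave density.

*The Gaussian case.* Dividing the final rewards by $\rho$ puts the Gaussian model in additive form. Hence Eq. (19) holds with $W\in(0,1]$. Theorem 1a gives $1/N\le L(N,\rho)\le N^{-\alpha}$. The upper bound rules out an atom of $W$ at $1$, so Eq. (19) is strict. The lower bound rules out geometric decay, so $W$ is not constant. The Cauchy–Schwarz inequality is therefore strict:

$$L(N+1,\rho)^2<L(N,\rho)\,L(N+2,\rho).\qquad□$$
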